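# No Statistical Surprise as a Theorem: Bayesian Price Setters with Two-Curve Conjectures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schinkel, Tuinstra and Vermeulen (2000) obtain global stability of prices among Bayesian firms that ignore their rivals by assuming 'no statistical surprise': the true law of each firm's sales history is absolutely continuous with respect to the law the firm believes in. We derive this property from primitives for a class of conjectures. Each firm is myopic, hesitates between two demand curves, has the scale-invariant prior on market size, knows the gamma distribution of its demand shocks, and reacts smoothly and moderately to news. Under a mild condition on the initial prices, prices and beliefs converge almost surely to a conjectural equilibrium, for any number of firms and any continuous positive demand system. If demand is continuously differentiable and each firm's demand responds to its rivals' prices, no statistical surprise holds exactly when, almost surely, no firm becomes certain of one curve. This is the case under an explicit bound on favourable cross effects. For suitable conjectures, fixed in advance, it is the case for *all* such demand systems. Limit prices then have a density. For a true monopolist with the same beliefs, the property always fails.

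*Journal of Economic Literature* Classification Numbers: C11, C62, D43, D83.

KEYWORDS: Bayesian learning, Absolute continuity, Conjectural equilibrium, Global stability.

## 1. Introduction

Arrow (1959) and Fisher (1983) asked for a theory in which prices reach equilibrium through the decisions of the firms that set them. Schinkel, Tuinstra and Vermeulen (2000), henceforth STV, propose one. Every firm believes it is a monopolist, learns about its demand by Bayes' rule, and maximizes expected profit. Beliefs are martingales under the firm's own view of the world, so each firm is sure that its price will converge. To conclude that prices really converge, STV assume that whatever a firm considers impossible has objective probability zero. They call this 'no statistical surprise'.

Their conclusion rests on this assumption, which they do not verify in any economy. It is a property of the very process under study, and there are two reasons to doubt it. First, a firm believes that its demand curve stands still, whereas its rivals keep moving it. Second, a firm with a continuous prior gives probability zero to each particular level of demand, whereas the true demand system is fixed. It would seem that priors have to be tailored to the economy and to each other.

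We show that no tailoring is needed. Our firms are unsure whether demand is more or less elastic, and they do not know the size of their market. They consider two curves, know the distribution of the multiplicative gamma shocks, and satisfy Assumptions 1 and 2 below. We prove three things.

1. Prices and beliefs converge almost surely, whatever the number of firms and the continuous positive demand system (Theorem 1).
2. There are conjectures, chosen without reference to objective demand or to other firms, for which no statistical surprise holds under every continuously differentiable demand system in which each firm has rivals. For the other conjectures in our class it holds when favourable cross effects obey a bound (Theorem 4).
3. For a firm without rivals, the objective and subjective laws are mutually singular, even if its model is correct (Theorem 3).

The two difficulties are resolved together. Learning stops before it is complete, so prices settle exponentially fast and the movements of the demand curve cannot be detected with certainty. Moreover, the point at which a rival stops is random and has a density. The level of a firm's limit demand therefore looks like a draw from a continuous prior. The omitted variable supplies the randomness that the firm attributes to nature.

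Absolute continuity entered the theory of learning in games with Kalai and Lehrer (1993; 1995). How much it demands has been shown by Nachbar (2005), Miller and Sanchirico (1999) and Foster and Young (2001). It can be secured by beliefs that are already in equilibrium, or by the self-referential classes of strategies of Leike, Taylor and Fallenstein (2016). In those approaches the players' models include their opponents. Here every world that a firm considers is false.

A second literature studies mis-specified learning directly. Nyarko (1991) shows that beliefs can cycle. Esponda and Pouzo (2016) describe the possible limits, and Heidhues, Kőszegi and Strack (2021) prove convergence for a single agent with a one-dimensional belief. Sellers who omit their rivals' prices go back to Kirman (1975). They are studied under linear demand by Cooper, Homem-de-Mello and Kleywegt (2015), Baek, Farias and Wu (2026), and Wu and Zeevi (2026). The last paper obtains convergence under conditions on the amount of price exploration.

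Closest in method is the work on incomplete learning by one correctly specified agent. The idea of an uninformative belief that cannot be crossed is due to McLennan (1984); see also Harrison, Keskin and Zeevi (2012). Kaji, Kandori and Yamamoto (2026) show, in a Gaussian regression, that the gap between the action and its running average evolves multiplicatively and that learning is almost surely incomplete. We use the same kind of gap. What we add is control of it when mis-specified learners disturb one another, the density of the limit price, and the passage from these to absolute continuity.

Section 2 sets out the model and Section 3 its dynamics. Section 4 proves convergence and Section 5 studies the limit. Section 6 derives no statistical surprise. One proof is placed in the Appendix.

## 2. The Model

There are $n$ firms. Firm $i$ has unit cost $c_i>0$ and chooses its price in a compact interval $P_i\subset(c_i,\infty)$. We drop the index $i$ when only one firm is involved, and write vectors of prices in bold.

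OBJECTIVE DEMAND

Sales at date $t=1,2,\dots$ are
$$q_{it}=f_i(\mathbf p_t)\,\xi_{it},$$
where $f_i$ is continuous and positive. The shocks $\xi_{it}$ are independent. They are gamma distributed with mean one and shape $k_i>1$, hence with variance $1/k_i$. A firm observes only its own prices and sales.

PERCEIVED DEMAND

A firm's worlds are the pairs $(\theta,A)$ with $\theta\in\{0,1\}$ and $A>0$. In world $(\theta,A)$ its sales are
$$q_t=A\,\varphi_\theta(p_t)\,\xi_t .$$
The curves $\varphi_0,\varphi_1$ are positive and $C^1$. Curve 1 is the less elastic one, in the sense that
$$x(p):=\log\big(\varphi_1(p)/\varphi_0(p)\big)$$
has a positive derivative. We use $x$ as the firm's price variable.

The prior gives weight $w_\theta>0$ to curve $\theta$ and uses the scale-invariant measure $dA/A$ for market size. The first price $x_1$ is inherited. Once the first sales are seen, and so before any decision is taken, the belief is a proper probability measure.

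**Remarks.** The mis-specification is that of STV, namely the omission of rivals. Unlike theirs, our sales and parameters do not lie in compact sets. Our worlds are also not identified at a single price, so their Assumption 3 fails. The proofs depend on this. ◁

EXPECTED PROFITS

From date 2 on, the firm maximizes current expected profit. This is proportional to
$$(p-c)\big(\varphi_0(p)+e^z\varphi_1(p)\big)$$
for a real number $z$ that depends on the belief.

**Assumption 1.** For each $z$ this function has a unique maximizer, whose value of $x$ we denote by $X(z)$. Write $x^\pm:=X(\pm\infty)$.

(i) $X$ is $C^2$, $X''$ is bounded, $X'>0$, and $k\sup X'<1$.

(ii) $X$ is convex near $-\infty$ and concave near $+\infty$, and
$$R:=\liminf_{|z|\to\infty}\frac{X'(z)}{\operatorname{dist}(X(z),\{x^-,x^+\})}\in(0,\infty].$$

The bound in (i) limits the reaction to a single observation. The number $R$ measures how responsive the firm remains when it is nearly certain. Neither involves $f$.

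**Example 1.** Let $\varphi_0=p^{-6}$, $\varphi_1=p^{-4}$ and $P=[6c/5,4c/3]$, so that $x=2\log p$. Let $\Lambda(z):=e^z/(1+e^z)$. With $E:=p/(p-c)\in[4,6]$ and $\omega:=\Lambda(z+x)$, the first-order condition is $E=6-2\omega$. It gives
$$X'=\frac{4\omega(1-\omega)}{E(E-1)-4\omega(1-\omega)}\le\frac1{11}.$$
Both profit functions have a negative second derivative on $P$. By the implicit function theorem, $X=F\circ\Lambda$ with $F$ smooth on $[0,1]$ and $F'>0$. So Assumption 1 holds for $k<11$, with $R=1$. ◁

**Example 2.** Take any $P$ and $k$. Let $x=\log p$, with range $[x^-,x^+]$, and put
$$X(z):=x^-+(x^+-x^-)\,\Phi(z/\ell),$$
where $\Phi$ is the standard normal distribution function and $\ell>k(x^+-x^-)$. Define a positive function $\Pi$ by
$$\frac{d\log\Pi}{dx}=-\Lambda\big(x+X^{-1}(x)\big).$$
The right side extends continuously to the endpoints. Hence $\varphi_0:=\Pi/(p-c)$ and $\varphi_1:=p\varphi_0$ are decreasing $C^1$ demand curves. The logarithmic derivative of expected profit with respect to $x$ is $\Lambda(x+z)-\Lambda(x+X^{-1}(x))$, which has the sign of $X(z)-x$. So $X(z)$ is the unique optimum, and Assumption 1 holds with $R=\infty$. The difference from Example 1 is that the two profit functions are infinitely curved at their peaks. ◁

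## 3. Learning dynamics

Put $T_{\theta t}:=\sum_{\tau\le t}q_\tau/\varphi_\theta(p_\tau)$. The posterior after date $t$ is proportional to
$$w_\theta\prod_{\tau\le t}\varphi_\theta(p_\tau)^{-k}\;A^{-kt-1}e^{-kT_{\theta t}/A}\,dA. \tag{1}$$
Define
$$m_t:=\log\frac{T_{0t}}{T_{1t}},\qquad z_t:=\log\frac{w_1}{w_0}-k\sum_{\tau\le t}x_\tau+(kt-1)m_t .$$
Integrating out $A$ shows that the posterior log-odds of curve 1 are $z_t+m_t$, and that expected demand is proportional to $\varphi_0+e^{z_t}\varphi_1$. Thus $x_{t+1}=X(z_t)$.

With $y_t:=q_t/\varphi_0(p_t)$ we have
$$e^{-m_t}=\frac{\sum_{\tau\le t}y_\tau e^{-x_\tau}}{\sum_{\tau\le t}y_\tau}, \tag{2}$$
so $m_t$ is an average of past prices. In particular $m_1=x_1$, and $x_2$ is not random.

**Assumption 2.** $x^-<x_1<x^+$ and $x_2\ne x_1$.

For given $x_1$, the second requirement excludes one value of $w_1/w_0$. Assumptions 1 and 2 hold for every firm from now on. Let $\sigma\in\{+1,-1\}$ be the sign of $x_2-x_1$, let $x^\sigma$ be the corresponding endpoint, and define the *gap*
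$$d_t:=x_{t+1}-m_t .$$

**Lemma 1.** *For every sequence of positive sales, $d_t$ has sign $\sigma$ at all dates. The average $m_t$ converges monotonically to a limit $x^*$, which is either in $(x^-,x^+)$ or equal to $x^\sigma$.*

**Proof.** Let $b:=y_{t+1}/T_{0,t+1}$ and $\psi_b(d):=-\log(1-b+be^{-d})$. By (2),
$$m_{t+1}-m_t=\psi_b(d_t)=\beta_td_t,\qquad \beta_t:=\int_0^1\psi_b'(sd_t)\,ds .$$
Since $\psi_b'(d)=b/(b+(1-b)e^d)$, we have $0<\psi_b'<1$, $|\psi_b''|\le 1/4$ and
$$be^{-|d_t|}\le\beta_t\le be^{|d_t|}. \tag{3}$$
The definition of $z_t$ gives
$$z_{t+1}-z_t=d_t\big[(kt+k-1)\beta_t-k\big]. \tag{4}$$
Let $\kappa_t$ be the average of $X'$ between $z_t$ and $z_{t+1}$. Then $d_{t+1}=d_t+\kappa_t(z_{t+1}-z_t)-\beta_td_t$, that is,
$$d_{t+1}=M_td_t,\qquad M_t:=(1-\beta_t)(1-k\kappa_t)+\beta_t\kappa_t(kt-1). \tag{5}$$
Assumption 1(i) gives $M_t>0$. So $m_t$ always moves in direction $\sigma$, and by (2) it stays in $(x^-,x^+)$. ◁

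INNOVATIONS

Write $h_i(\mathbf x):=f_i(\mathbf p)/\varphi_{i0}(p_i)$, so that $y_{it}=h_i(\mathbf x_t)\xi_{it}$. For each firm put
$$u_{t+1}:=\frac{t\,y_{t+1}}{\sum_{\tau\le t}y_\tau},\qquad r_{t+1}:=\frac{t\,\xi_{t+1}}{\sum_{\tau\le t}\xi_\tau}.$$
In Lemma 1 we have $b=u_{t+1}/(t+u_{t+1})$. A firm's prices are therefore a function of its own sequence $u=(u_t)_{t\ge2}$ alone. Moreover,
$$u_{t+1}=e^{\eta_t}r_{t+1},\qquad \eta_t:=\log h(\mathbf x_{t+1})-\log\frac{\sum_{\tau\le t}\xi_\tau h(\mathbf x_\tau)}{\sum_{\tau\le t}\xi_\tau}. \tag{6}$$
Objective demand affects prices only through the uniformly bounded terms $\eta_t$.

A sum of independent gamma variables with a common scale is independent of their proportions. Hence the variables $r_{it}$ are mutually independent. The density of $r_{t+1}$ is proportional to $r^{k-1}(1+r/t)^{-k(t+1)}$. Its mean is $1+O(1/t)$, its variance tends to $1/k$, and each of its moments is bounded for large $t$.

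Let $\mathcal F_t$ be generated by all $r_{i\tau}$ with $\tau\le t$. By induction, it is also generated by the $u_{i\tau}$ with $\tau\le t$, and every firm's $m_t,z_t,d_t,\eta_t$ are $\mathcal F_t$-measurable.

## 4. Convergence of beliefs and prices

**Definition 1.** Prices $\mathbf p$ and beliefs $(\mu_i)$ form a *conjectural equilibrium* if, for every $i$, the price $p_i$ maximizes expected profit under $\mu_i$, and $A\varphi_{i\theta}(p_i)=f_i(\mathbf p)$ for all worlds in the support of $\mu_i$.

Such beliefs are fixed points of Bayes' rule, which is what STV require. They also predict the true distribution of sales.

**Definition 2.** A firm *becomes certain* if $|z_t|\to\infty$.

**Theorem 1.** *Under Assumptions 1 and 2, for every $n$ and all continuous positive $f_1,\dots,f_n$, prices and beliefs almost surely converge to a conjectural equilibrium, beliefs in the weak topology. Almost surely, for each firm, either*

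(a) *$x^*=x^\sigma$ and the firm becomes certain, or*

(b) *$x^*\in(x^-,x^+)$, $z_t$ has a finite limit, and $d_t$ and $x_t-x^*$ tend to zero exponentially fast.*

**Proof.** By Lemma 1, $\sum\beta_t|d_t|<\infty$. The function $h$ lies between two positive constants, so (3) and the strong law give $\sum\xi_{t+1}|d_t|/t<\infty$. The martingale $\sum(\xi_{t+1}-1)|d_t|/t$ is bounded in $L^2$. Hence $\sum|d_t|/t<\infty$ for every firm.

By Kronecker's lemma the averages of $|\mathbf x_t-\mathbf x^*|$ tend to zero. So $\mathbf x_{t+1}\to\mathbf x^*$ along a set $D$ of dates of density one. The Cauchy–Schwarz inequality and the strong law then give $T_{0t}/t\to h(\mathbf x^*)$.

If $x^*=x^\sigma$, then $x_{t+1}$ lies between $m_t$ and $x^*$. So it converges, and (a) holds.

Otherwise put $z^*:=X^{-1}(x^*)$ and fix an integer $K$. Along the dates in $D$ with $\xi_{t+1}\le K$ we have $d_t\to0$ and $t\beta_t-\xi_{t+1}\to0$. By (4), both $z_t$ and $z_{t+1}$ tend to $z^*$ along these dates. Hence, along them,
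$$M_t-\big[1+kX'(z^*)(\xi_{t+1}-1)\big]\to0 .$$
At all dates $M_t\le 1+t\beta_t\le C(1+\xi_{t+1})$, for some finite random $C\ge1$. Weak convergence of the empirical distribution of the shocks and the strong law now yield
$$\limsup_{N\to\infty}\frac1N\sum_{t\le N}\log M_t\le E\big[\log(1+kX'(z^*)(\xi-1));\,\xi\le K\big]+E\big[\log (C(1+\xi));\,\xi>K\big].$$
Here the expectations are over a single shock $\xi$, with $z^*$ and $C$ held fixed. As $K\to\infty$ the right side tends to $E\log(1+kX'(z^*)(\xi-1))$, which is negative by Jensen's inequality. So $d_t$ decays exponentially. Since $|x^*-m_t|\le\sum_{\tau\ge t}|d_\tau|$, we obtain (b).

In both cases $T_{\theta t}/t\to A_\theta:=f(\mathbf p^*)/\varphi_\theta(p^*)$. By (1), the posterior of $A$ given $\theta$ concentrates at $A_\theta$, and its mean tends to $A_\theta$. The log-odds $z_t+m_t$ converge in $[-\infty,\infty]$. So beliefs converge to a measure on the two worlds $(\theta,A_\theta)$. Expected profits converge uniformly in the price, so $p^*$ is optimal under the limit belief. ◁

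## 5. The nature of limit beliefs and limit prices

From here on, $f_1,\dots,f_n$ are $C^1$.

LASTING UNCERTAINTY

For $j\ne i$ define
$$\Gamma_{ij}:=\max_{\mathbf x}\Big(\sigma_j\frac{\partial\log f_i}{\partial x_j}(\mathbf x)\Big)^+,$$
and put $\Gamma_{ii}:=0$. Thus $\Gamma_{ij}$ is the most that firm $i$ gains, at the margin, when firm $j$ moves on in its direction $\sigma_j$. Losses are not counted. Reading $\Gamma_{ij}/\infty$ as zero, consider the condition
$$\text{the matrix }(\Gamma_{ij}/R_i)\text{ has spectral radius less than }1/4. \tag{F}$$

**Theorem 2.** *Under Assumptions 1 and 2, if demand is $C^1$ and (F) holds, then almost surely no firm becomes certain.*

The proof shows that certainty could only be approached slowly. A slow approach gives the firm that lags furthest behind infinitely many chances to stop for good.

**Proof.** Choose finite numbers $0<R_i'<R_i$ such that $B:=(\Gamma_{ij}/R_i')$ still has spectral radius below $1/4$. The vector $a:=(I-4B)^{-1}\mathbf 1$ is positive and satisfies $Ba<a/4$. So we can fix $0<\alpha<\alpha'<1$ and $0<\nu<\nu'<1/2$ with
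$$\sum_j\Gamma_{ij}a_j<\tfrac12\alpha\nu R_i'a_i\quad\text{for all }i. \tag{7}$$

Fix a non-empty set $J$ of firms. Let $\Omega_J$ be the event that exactly the firms in $J$ become certain. We must show that it is null. For $j\in J$ define the adapted processes
$$g_{jt}:=|x_j^{\sigma_j}-m_{jt}|,\qquad \varepsilon_{jt}:=|x_j^{\sigma_j}-x_{j,t+1}|,\qquad G_t:=\max_{j\in J}g_{jt}/a_j .$$
By Lemma 1, $|d_{jt}|=g_{jt}-\varepsilon_{jt}$ and $G_t$ decreases. On $\Omega_J$ it tends to zero. The assertions of Steps 1 and 2 hold almost surely on $\Omega_J$.

*Step 1. An expansion of $\eta$.* Let $S_{jt}:=\sum_{\tau\le t}|x_{j\tau}-x_j^*|$. For all $i$ and $j$,
$$\sum_{\tau\le t}\xi_{i\tau}|x_{j\tau}-x_j^*|=(1+o(1))S_{jt}+O(1).$$
For $j\notin J$ both sums are bounded, by Theorem 1(b). For $j\in J$ the limit is the constant $x_j^{\sigma_j}$, and the claim is the strong law for martingales.

For $j\in J$ the differences $x_{j\tau}-x_j^*$ all have the same sign. Linearizing (2) at $x_j^*$, and using $h_j(\mathbf x_\tau)\to h_j(\mathbf x^*)$, gives
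$$t\,g_{jt}=(1+o(1))S_{jt}+O(1). \tag{8}$$
So the average of $x_{j1},\dots,x_{jt}$ with weights $\xi_{i\tau}$ equals $m_{jt}+o(G_t)+O(1/t)$. The same holds for $j\notin J$, since both quantities are then $x_j^*+O(1/t)$. Linearizing both terms of (6) at $\mathbf x^*$, we find
$$\eta_{it}=\sum_j\frac{\partial\log h_i}{\partial x_j}(\mathbf x^*)\,d_{jt}+o(G_t)+O(1/t). \tag{9}$$

*Step 2. The approach is slow.* We claim that $\sum G_t^2=\infty$. By (3), (4) and (6), every firm satisfies
$$z_{t+1}-z_t=kd_t(r_{t+1}-1)+O\big(|d_t|(|d_t|+|\eta_t|+1/t)(1+r_{t+1})^2\big),$$
with a non-random constant. For large $t$, this increment has conditional mean $O(|d_t|(|d_t|+|\eta_t|+1/t))$ and conditional second moment $O(d_t^2)$. Where $\sum G_t^2<\infty$, both are summable by (9). There $z_t$ almost surely has a finite limit, which is impossible for a firm in $J$. This proves the claim.

Put $S_t:=\max_{j\in J}S_{jt}/a_j$. This sequence increases, and it is unbounded by (8) and the claim. Hence $tG_t\sim S_t\to\infty$. We draw two conclusions.

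First, the term $O(1/t)$ in (9) is $o(G_t)$. Define
$$\bar\eta_{it}:=\eta_{it}+|d_{it}|+\log\big((1+1/t)\,Er_{i,t+1}\big)$$
and $C_0:=1+\max_{i,\mathbf x}|\partial\log h_i/\partial x_i|$. By (7) and (9), for all large $t$,
$$\bar\eta_{it}\le C_0|d_{it}|+\tfrac12\alpha\nu R_i'a_iG_t\quad\text{for all }i\in J. \tag{10}$$

Second, at infinitely many dates
$$\varepsilon_{it}>\nu'a_iG_t\quad\text{for some }i\in J. \tag{11}$$
Otherwise $S_{t+1}\le S_t+\nu'G_t=S_t(1+(\nu'+o(1))/t)$ for large $t$. This gives $G_t\le t^{\nu'-1+o(1)}$, which is square-summable.

*Step 3. A chance to stop.* We no longer restrict attention to $\Omega_J$. Condition on $\mathcal F_{t_0}$, and suppose that firm $i$ satisfies (11) at $t_0$. Suppose also that $t_0$ and $1/G_{t_0}$ exceed a non-random threshold, large enough for the estimates below. Put $L:=a_iG_{t_0}$ and drop the index $i$.

Consider a date $t\ge t_0$ at which (10) holds and $\varepsilon_t>\nu L$. Write $v:=|d_t|/L\in(0,1)$ and $\chi:=X'(z_t)$. Since $L$ is small, Assumption 1(ii) shows that $\chi$ is small and that $\chi\ge R'\varepsilon_t\ge R'\nu L$. With $C_1:=2C_0/(R'\nu)$, inequality (10) therefore gives
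$$\bar\eta_t\le\tfrac12\chi(\alpha+C_1v).$$
Let $\tilde r:=r_{t+1}/Er_{t+1}$. From (4) and $\beta_t\le e^{|d_t|}u_{t+1}/t$ we get
$$\sigma(z_{t+1}-z_t)\le k|d_t|\,(e^{\bar\eta_t}\tilde r-1).$$
Both $x_{t+1}$ and $x_{t+2}$ are within $L$ of $x^\sigma$. The curvature in Assumption 1(ii) thus gives $\varepsilon_t-\varepsilon_{t+1}\le\chi\,\sigma(z_{t+1}-z_t)$. Altogether,
$$0<\frac{g_t-\varepsilon_{t+1}}L\le v(1+U),\qquad U:=k\chi\big(e^{\chi(\alpha+C_1v)/2}\,\tilde r-1\big). \tag{12}$$
We have $U\ge-k\chi\ge-1/2$ and, conditionally on $\mathcal F_t$,
$$EU=\tfrac12k\chi^2(\alpha+C_1v)+O(\chi^3),\qquad EU^2=k\chi^2(1+o(1)),\qquad E|U|^3=O(\chi^3),$$
uniformly in $v$ as $t\to\infty$ and $\chi\to0$.

Define the increasing concave function
$$s(v):=\int_0^v w^{-\alpha'}e^{-C_1w}\,dw .$$
It satisfies $-vs''(v)/s'(v)=\alpha'+C_1v$. Also $|s'''(w)|=O(s'(v)/v^2)$ uniformly for $v\le1$ and $w\ge v/2$. Taylor's formula gives
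$$E\big[s(v(1+U))\mid\mathcal F_t\big]-s(v)=\tfrac12k\chi^2\,v\,s'(v)\,\big(\alpha-\alpha'+o(1)\big)\le0. \tag{13}$$

Now put
$$H_t:=\frac{s\big((g_t-\varepsilon_t)/L\big)}{s(g_t/L-\nu)}\quad\text{if }\varepsilon_t>\nu L,\qquad H_t:=1\quad\text{otherwise}.$$
At a date $t$ of the kind just considered,
$$H_{t+1}\le\frac{s\big((g_t-\varepsilon_{t+1})/L\big)}{s(g_t/L-\nu)}. \tag{14}$$
Indeed, if $\varepsilon_{t+1}\le\nu L$, the right side is at least one. If not, $H_{t+1}$ arises from the right side by lowering both arguments by $(g_t-g_{t+1})/L$. This lowers the ratio, because the numerator has the smaller argument and $\log s$ is concave.

By (12)–(14), $H_t$ is a supermartingale when stopped at the first date at which $\varepsilon_t\le\nu L$ or (10) fails. By (11) and the concavity of $\log s$,
$$H_{t_0}\le\frac{s(1)}{s(1+\nu'-\nu)}<1 .$$
Let $\bar H<1$ be the largest of these bounds over the firms. Given $\mathcal F_{t_0}$, the probability that (10) holds for all $t\ge t_0$ and that $\varepsilon_t\to0$ is then at most $\bar H$.

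*Step 4.* Let $\Omega_{J,N}$ be the part of $\Omega_J$ on which (10) holds for all $t\ge N$. By Steps 2 and 3, almost everywhere on this event we have $\Pr(\Omega_{J,N}\mid\mathcal F_t)\le\bar H$ infinitely often. By Lévy's zero–one law the event is null. These events cover $\Omega_J$ up to a null set, so $\Omega_J$ is null. ◁

DIFFUSE LIMIT PRICES

Let $\mathbb Q_i$ be the law of the independent sequence $(r_{it})_{t\ge2}$. Call a sequence $u$ *regular* for a firm if, when it drives the recursion of Lemma 1, $z_t$ is bounded and $d_t$ decays exponentially. Write $x^*(u)$ for the limit of $m_t$.

**Lemma 2.** *For every Lebesgue null set $Z\subset\mathbb R$,*
$$\mathbb Q_i\{u: u\text{ is regular and }x_i^*(u)\in Z\}=0 .$$

The proof is in the Appendix. It shows that later observations cannot undo the effect of one late observation on the limit price.

## 6. No statistical surprise

Let $\rho_i$ be the objective law of firm $i$'s own infinite sales history. Let $\lambda_i$ be its subjective law, obtained by mixing the laws in the worlds $(\theta,A)$ with weights $w_\theta\,dA/A$. Under $\lambda_i$ the first sales have distribution $dq/q$, and conditionally on them $\lambda_i$ is a probability measure. Replacing $dq/q$ by any positive probability density makes $\lambda_i$ a probability measure with the same null sets and the same forecasts.

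Following STV, firm $i$ meets *no statistical surprise* if $\rho_i\ll\lambda_i$.

**Definition 3.** Firm $i$ *has rivals* if, for each $p_i$, the gradient of $f_i$ with respect to the other prices is non-zero for almost all values of those prices.

We use the criterion of Kabanov, Liptser and Shiryaev (see Shiryaev, 1996, Chapter VII, §6). Let $\mathbb P$ and $\mathbb Q$ be laws of a sequence of random vectors, with each finite-dimensional distribution of $\mathbb P$ absolutely continuous with respect to that of $\mathbb Q$. Then $\mathbb P\ll\mathbb Q$ if and only if the squared Hellinger distances between their one-step conditional distributions have a finite sum, $\mathbb P$-almost surely.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let demand be $C^1$.*

(a) *Suppose that almost surely no firm becomes certain. Then the limit price vector has a density, and $\rho_i\ll\lambda_i$ for every firm $i$ that has rivals.*

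(b) *If firm $i$ becomes certain with positive probability, then $\rho_i\not\ll\lambda_i$.*

(c) *If $f_i$ depends on $p_i$ only, then $\rho_i$ and $\lambda_i$ are mutually singular.*

**Proof.** (a) Let $\mathbb P$ be the objective joint law of the sequences $u_1,\dots,u_n$ of the $n$ firms, and let $\mathbb Q:=\mathbb Q_1\otimes\dots\otimes\mathbb Q_n$. By Theorem 1(b), all these sequences are $\mathbb P$-almost surely regular, and $\mathbf x_t$ converges exponentially fast. Since $h_j$ is Lipschitz, (6) gives $\eta_{jt}=O(1/t)$ for every $j$.

Given the past, the variables $\log u_{j,t+1}$ are independent under both measures. Their distributions differ by the shifts $\eta_{jt}$. The location family of $\log r_{j,t+1}$ has Fisher information $k_j^2t/(k_jt+k_j+1)\le k_j$. So the squared Hellinger distance is at most $\sum_jk_j\eta_{jt}^2/4$, which is summable. Therefore
$$\mathbb P\ll\mathbb Q. \tag{15}$$
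Under $\mathbb Q$ the sequences $u_j$ are independent, and $x_j^*$ depends on $u_j$ only. By Lemma 2 and (15), $\mathbf x^*$ has a density under $\mathbb P$.

Fix a firm $i$ that has rivals. Since $T_{0,t+1}=T_{0t}(1+u_{t+1}/t)$, the sequence $u_i$ and the positive number $\lim T_{0t}/t$ determine all of the firm's $y_t$. The sequence $u_i$ also determines its prices. So its sales history is a measurable function $\Psi(u_i,\lim T_{0t}/t)$.

In world $(0,A)$ this history is $\Psi(u_i,A)$, and $u_i$ has law $\mathbb Q_i$. Objectively it is $\Psi(u_i,h_i(\mathbf x^*))$.

Let $W$ be a Borel set of histories with $\lambda_i(W)=0$, and put
$$W(u_i):=\{A:\Psi(u_i,A)\in W\}.$$
As $w_0>0$, Fubini's theorem shows that $W(u_i)$ is Lebesgue null for $\mathbb Q_i$-almost every $u_i$. A $C^1$ function whose gradient is almost everywhere non-zero pulls null sets back to null sets. Hence, for such $u_i$, the set
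$$\{\mathbf x_{-i}:h_i(x_i^*(u_i),\mathbf x_{-i})\in W(u_i)\}$$
is Lebesgue null. By Lemma 2 and independence,
$$\mathbb Q\{\text{all }u_j\text{ are regular and }h_i(\mathbf x^*)\in W(u_i)\}=0 .$$
By (15) this event is $\mathbb P$-null as well. That is, $\rho_i(W)=0$.

(b) Each world of firm $i$ is a one-firm economy with $C^1$ demand, in which (F) holds trivially. By Theorem 2, the histories on which the firm becomes certain form a $\lambda_i$-null set.

(c) By the proof of Theorem 1, the histories with $\lim T_{0t}/t=h_i(\lim m_t)$ have $\rho_i$-probability one. In world $(\theta,A)$, for a given sequence of shocks, prices do not depend on $A$, while $T_{0t}$ is proportional to $A$. So the equality holds for at most one $A$. By Fubini's theorem these histories form a $\lambda_i$-null set. ◁

Combining the three theorems gives the main result.

**Theorem 4.** *Let Assumptions 1 and 2 hold, let demand be $C^1$, and let every firm have rivals. Then no statistical surprise holds for all firms if and only if, almost surely, no firm becomes certain. It holds under (F), and in particular in each of the following cases.*

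(i) *All firms have $R_i=\infty$, as in Example 2. No further condition on demand is needed.*

(ii) *The goods are gross substitutes, $\partial f_i/\partial p_j\ge0$ for $j\ne i$, and every firm's first revision is a price cut.*

(iii) *$\sum_{j\ne i}\max|\partial\log f_i/\partial x_j|<R_i/4$ for every $i$.*

*Whenever it holds, prices almost surely converge exponentially fast to conjectural equilibrium prices, and the limit price vector has a density.*

**Proof.** The equivalence is Theorem 3(a) and (b), and (F) suffices by Theorem 2. In cases (i) and (ii) the matrix in (F) is zero. In case (iii) its row sums are below $1/4$. The last statement follows from Theorems 1 and 3(a). ◁

**Remarks.** By the theorem of Blackwell and Dubins (1962), a firm that meets no statistical surprise eventually forecasts its entire future as well, in total variation, as an observer who knows the economy and sees the same sales. In case (i), one fixed conjecture achieves this against every demand system covered by the theorem.

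Case (ii) is in the spirit of Fisher's (1983) 'no favourable surprise'. Rivals who always price below their past average only bring bad news, and then the strength of the interaction is irrelevant.

Good forecasts do not lead to Nash equilibrium here. Since the limit has a density, it almost surely misses the Nash equilibria of the true game whenever these form a null set.

We do not know whether (F) can be dropped when the $R_i$ are finite. The proofs also do not cover conjectures with more than two curves. ◁

## References

Arrow, K.J., "Toward a Theory of Price Adjustment," in: M. Abramovitz et al. (eds.), *The Allocation of Economic Resources*, Stanford University Press, 1959.

Baek, J., Farias, V.F., Wu, F., "Misspecified Estimate-then-Optimize Leads to Supra-Competitive Prices," arXiv:2605.16064, 2026.

Blackwell, D., Dubins, L., "Merging of Opinions with Increasing Information," *Annals of Mathematical Statistics*, 33, 1962.

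Cooper, W.L., Homem-de-Mello, T., Kleywegt, A.J., "Learning and Pricing with Models That Do Not Explicitly Incorporate Competition," *Operations Research*, 63, 2015.

Esponda, I., Pouzo, D., "Berk–Nash Equilibrium: A Framework for Modeling Agents with Misspecified Models," *Econometrica*, 84, 2016.

Fisher, F.M., *Disequilibrium Foundations of Equilibrium Economics*, Cambridge University Press, 1983.

Foster, D.P., Young, H.P., "On the Impossibility of Predicting the Behavior of Rational Agents," *Proceedings of the National Academy of Sciences*, 98, 2001.

Harrison, J.M., Keskin, N.B., Zeevi, A., "Bayesian Dynamic Pricing Policies: Learning and Earning under a Binary Prior Distribution," *Management Science*, 58, 2012.

Heidhues, P., Kőszegi, B., Strack, P., "Convergence in Models of Misspecified Learning," *Theoretical Economics*, 16, 2021.

Kaji, T., Kandori, M., Yamamoto, Y., "Persistent Misperception with Correctly Specified Models," Parts I and II, arXiv:2611.39026 and arXiv:2611.39027, 2026.

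Kalai, E., Lehrer, E., "Rational Learning Leads to Nash Equilibrium," *Econometrica*, 61, 1993.

Kalai, E., Lehrer, E., "Subjective Games and Equilibria," *Games and Economic Behavior*, 8, 1995.

Kirman, A.P., "Learning by Firms about Demand Conditions," in: R.H. Day and T. Groves (eds.), *Adaptive Economic Models*, Academic Press, 1975.

Leike, J., Taylor, J., Fallenstein, B., "A Formal Solution to the Grain of Truth Problem," *Proceedings of the Conference on Uncertainty in Artificial Intelligence*, 2016.

McLennan, A., "Price Dispersion and Incomplete Learning in the Long Run," *Journal of Economic Dynamics and Control*, 7, 1984.

Miller, R.I., Sanchirico, C.W., "The Role of Absolute Continuity in 'Merging of Opinions' and 'Rational Learning'," *Games and Economic Behavior*, 29, 1999.

Nachbar, J.H., "Beliefs in Repeated Games," *Econometrica*, 73, 2005.

Nyarko, Y., "Learning in Mis-Specified Models and the Possibility of Cycles," *Journal of Economic Theory*, 55, 1991.

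Schinkel, M.P., Tuinstra, J., Vermeulen, D., "Bayesian Learning in Mis-specified Models," working paper, 2000.

Shiryaev, A.N., *Probability*, second edition, Springer, 1996.

Wu, Y., Zeevi, A., "Oblivious Learning and Collusive Pricing," arXiv:2606.05363, 2026.

## APPENDIX. PROOF OF LEMMA 2

Let $E_N$ be the set of sequences $u$ such that, for all $t>N$,
$$|d_t|\le t^{-10}\qquad\text{and}\qquad X'\ge1/N\ \text{ on }[-|z_t|,|z_t|].$$
A regular sequence belongs to $E_N$ for all large $N$. So it suffices to prove the lemma with $E_N$ in place of the regular sequences, for each large $N$. Below, $C$ denotes constants that depend only on $X$ and $k$.

Take $u,\tilde u\in E_N$ that differ only in that $\tilde u_{N+1}>u_{N+1}$. For $t>N$ put
$$\Delta_t:=\sigma(\tilde m_t-m_t),\qquad \delta_t:=\log(\tilde d_t/d_t),\qquad e_t:=|\tilde d_t-d_t|\le t^{-10}|\delta_t| .$$
The limit $\Delta_\infty$ equals $\sigma(x^*(\tilde u)-x^*(u))$. We will show that
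$$0<\Delta_{N+1}\le2|\Delta_\infty|. \tag{16}$$

*The first step.* The two paths agree up to date $N$, and $|\psi_b(d_N)|$ increases strictly with $b$. So $\Delta_{N+1}>0$. Further, $\sigma(\tilde z_{N+1}-z_{N+1})=(kN+k-1)\Delta_{N+1}$, and $X'\ge1/N$ between these two values of $z$. Hence
$$\sigma(\tilde d_{N+1}-d_{N+1})\ge\Big(\frac{kN+k-1}{N}-1\Big)\Delta_{N+1}>0,$$
so that $\delta_{N+1}>0$.

*Later steps.* For $t>N$ both paths use the same $b$. Since $0<\psi_b'<1$, the increment $\Delta_{t+1}-\Delta_t$ has the sign of $\delta_t$ and absolute value at most $e_t$. In particular,
$$|\Delta_t|\le|\Delta_\infty|+\sum_{\tau\ge t}e_\tau. \tag{17}$$

Next we compare the multipliers in (5). The bound on $\psi_b''$ gives $|\tilde\beta_t-\beta_t|\le e_t$. Since $X(z_t)=m_t+d_t$, the definition of $E_N$ gives $|\tilde z_t-z_t|\le t(|\Delta_t|+e_t)$. By (4), the increments of $\tilde z$ and $z$ differ by at most $Cte_t$. As $X''$ is bounded, it follows that $|\tilde\kappa_t-\kappa_t|\le Ct(|\Delta_t|+e_t)$.

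On $E_N$ we have $\kappa_t(kt-1)\ge1$, so both multipliers are at least $1-k\sup X'>0$. Therefore
$$|\delta_{t+1}-\delta_t|=|\log\tilde M_t-\log M_t|\le Ct^2(|\Delta_t|+e_t).$$

*Summation.* Let $V:=\sum_{\tau>N}\tau^3e_\tau$. It is finite because $e_\tau\le\tau^{-10}$. Summing the last inequality and using (17) gives
$$|\delta_t-\delta_{N+1}|\le Ct^3|\Delta_\infty|+CV. \tag{18}$$
Consequently
$$V\le\sum_{\tau>N}\tau^{-7}\big(\delta_{N+1}+C\tau^3|\Delta_\infty|+CV\big).$$
For large $N$ this yields $V\le CN^{-3}(\delta_{N+1}+|\Delta_\infty|)$. So, for large $N$, the term $CV$ in (18) is at most $\delta_{N+1}+|\Delta_\infty|$. Hence $\delta_t\ge-Ct^3|\Delta_\infty|$ for all $t>N$, and
$$\Delta_\infty-\Delta_{N+1}\ge-C|\Delta_\infty|\sum_{t>N}t^{-7}\ge-|\Delta_\infty| .$$
This proves (16).

*Conclusion.* Fix all coordinates of $u$ except $u_{N+1}$. By (16), on the corresponding section of $E_N$ the number $m_{N+1}$ is a Lipschitz function of $x^*$. So the values of $m_{N+1}$ on this section for which $x^*\in Z$ form a Lebesgue null set. Since $d_N\ne0$, the map $u_{N+1}\mapsto m_{N+1}$ is a diffeomorphism onto its image, and the corresponding values of $u_{N+1}$ form a null set too. Under $\mathbb Q_i$, the coordinate $u_{N+1}$ has a density and is independent of the others. Fubini's theorem completes the proof. ◁
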